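# Analysis of iterative methods for saddle point problems: a proof by Young's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zulehner (Math. Comp. 71, 2002) proved seven convergence theorems for inexact Uzawa algorithms and for iterations with symmetric preconditioners. They concern saddle point systems with a symmetric positive definite leading block, a constraint of full rank, a zero second diagonal block, and symmetric positive definite preconditioners for the two subproblems. We give a short proof of all seven, with the same norms and constants. For each class of methods the relevant quadratic form is a difference of two squares. Young's inequality, applied to the equations of one iteration step, bounds it from both sides.

## 1. Introduction

We study iterative methods for the linear system

$$\mathcal K\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},$$

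where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $m$. The methods use two symmetric positive definite matrices. The first, $\hat A$, approximates $A$. The second, $\hat C$, approximates one of the Schur complements

$$C=BA^{-1}B^T,\qquad \tilde C=B\hat A^{-1}B^T .$$

Inexact versions of the Uzawa algorithm [2] were analyzed by Elman and Golub [7] and by Bramble, Pasciak and Vassilev [5]. Their acceleration by conjugate gradients is due to Bramble and Pasciak [4], and the symmetric preconditioners are due to Bank, Welfert and Yserentant [3]. Notay [10, 11] later obtained eigenvalue and norm estimates for larger families of block preconditioners. Greif, Liesen and Ramme [8] give a recent account of variants of [4].

Zulehner [12] treated both classes together. He symmetrizes the iteration matrix, eliminates one component of an eigenvector, and arrives at a rational matrix function of the eigenvalue. This function is monotone on the intervals free of poles, and its sign is determined case by case with the help of matrix square roots and functional calculus. The same elimination is used by Chen and Wu [6], and by Neumüller and Smears [9, Section 3.1], who give a condensed version for the Uzawa algorithm in one particular norm and allow a nonzero second diagonal block.

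Our purpose is to prove Theorems 4.1, 4.3, 4.5, 5.1, 5.2, 5.3 and 5.5 of [12] without these steps. The first equation of an Uzawa step says that three vectors add up to zero, so each of them can be estimated by the other two. One such estimate is the lower spectral bound, and another is the upper one. The same inequality settles the second class. Every matrix inequality needed along the way is linear in the matrices and follows from two scalar inequalities.

The theorems, the norms, the affine scaling matrices and the reduction to a symmetric matrix are Zulehner's, building on [4, 5]. Direct estimates of the quadratic form appear in [4] for $\hat A<A$ and $\hat C=C$, where only one of the two resulting bounds is sharp (see [12, Remark 4.2]). Our Lemma 3.1 is classical: it is a form of the inequality for parallel sums of Anderson and Duffin [1]. The contribution here is the observation that this inequality yields all the spectral bounds. The eigenvalue lemma of [12] is neither used nor reproved, and no cited result enters the proofs.

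Section 2 derives the two quadratic forms, and Section 3 contains the two lemmas. Sections 4 and 5 each begin with one proposition, from which the theorems follow by choosing weights. Section 6 shows that the bounds in the propositions are attained for positive weights.

## 2. The iterative methods

We order symmetric matrices by definiteness. For $X\ge0$ we write $\langle x,y\rangle_X=\langle Xx,y\rangle$ and $|x|_X^2=\langle x,x\rangle_X$. For $X>0$, the induced operator norm is $\|\cdot\|_X$. The spectrum and the spectral radius are denoted by $\sigma(\cdot)$ and $\rho(\cdot)$.

The two methods have the iteration matrices $\mathcal M_k=I-\hat{\mathcal K}_k^{-1}\mathcal K$, where

$$\hat{\mathcal K}_1=\begin{pmatrix}\hat A&0\\B&-\hat C\end{pmatrix},\qquad \hat{\mathcal K}_2=\begin{pmatrix}\hat A&B^T\\B&\tilde C-\hat C\end{pmatrix}.$$

In both cases we write

$$\mathcal M_k=\mathcal T_k\,\mathcal W^{-1}\mathcal Q_k, \tag{2.1}$$

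where $\mathcal W>0$ and $\mathcal Q_k$ are block diagonal, and $\mathcal T_k$ is $\mathcal W$-symmetric, that is, symmetric with respect to $\langle\cdot,\cdot\rangle_{\mathcal W}$.

### 2.1. Inexact Uzawa algorithms

Given $H>0$, define $\mathcal T_1\colon(u,p)\mapsto(u',p')$ by

$$\hat Au'+Hu+B^Tp=0,\qquad \hat Cp'=\hat Cp+Bu'. \tag{2.2}$$

With $A-\hat A$ in place of $H$, these equations describe $\mathcal M_1$. Hence (2.1) holds with

$$\mathcal W=\operatorname{diag}(H,\hat C),\qquad \mathcal Q_1=\operatorname{diag}(A-\hat A,\hat C).$$

For $x=(u,p)$ and $\bar x=(\bar u,\bar p)$, (2.2) gives

$$\langle\mathcal T_1x,\bar x\rangle_{\mathcal W}=\langle p,\bar p\rangle_{\hat C}+\langle u',H\bar u+B^T\bar p\rangle=\langle p,\bar p\rangle_{\hat C}-\langle u',\bar u'\rangle_{\hat A}.$$

Thus $\mathcal T_1$ is $\mathcal W$-symmetric, and

$$\langle\mathcal T_1x,x\rangle_{\mathcal W}=|p|_{\hat C}^2-|u'|_{\hat A}^2. \tag{2.3}$$

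### 2.2. Symmetric preconditioners

Given $H>0$ and $S>0$, (2.1) holds with

$$\mathcal W=\operatorname{diag}(H,S),\qquad \mathcal Q_2=\mathcal K-\hat{\mathcal K}_2=\operatorname{diag}(A-\hat A,\hat C-\tilde C),\qquad \mathcal T_2=-\hat{\mathcal K}_2^{-1}\mathcal W,$$

and $\mathcal T_2$ is clearly $\mathcal W$-symmetric. Let $x=(u,p)$, $x'=\mathcal T_2x=(u',p')$ and $v=u'+\hat A^{-1}B^Tp'$. The equation $\hat{\mathcal K}_2x'+\mathcal Wx=0$ reads

$$\hat Av+Hu=0,\qquad Bv-\hat Cp'+Sp=0, \tag{2.4}$$

and we have

$$\langle\mathcal T_2x,x\rangle_{\mathcal W}=-\langle\hat{\mathcal K}_2x',x'\rangle=|p'|_{\hat C}^2-|v|_{\hat A}^2. \tag{2.5}$$

*Remark 2.1.* Some statements of [12] concern the spectrum of a matrix $\bar{\mathcal N}_k=\mathcal E^{-1/2}\mathcal N\mathcal E^{-1/2}$. This is the spectrum of $\mathcal T_k$. For $k=1$, put $\mathcal P=\operatorname{diag}(\hat A^{-1},\hat C^{-1})$. With the $H$ chosen below, the matrices of [12] are $\mathcal N=-\hat{\mathcal K}_2$ and $\mathcal E^{-1}=\mathcal P\mathcal W\mathcal P$, and (2.2) says that $\mathcal P^{-1}\mathcal T_1\mathcal P=\mathcal N\mathcal E^{-1}$. For $k=2$ they are $\mathcal N=-\hat{\mathcal K}_2^{-1}$ and $\mathcal E^{-1}=\mathcal W$, so $\mathcal T_2=\mathcal N\mathcal E^{-1}$. (In [12, Section 5.4] the first block of $\mathcal E$ is misprinted as its inverse; compare (5.10) there.)

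## 3. An energy estimate and scaling

Both lemmas rest on Young's inequality,

$$2|\langle x,y\rangle_X|\le t\,|x|_X^2+t^{-1}|y|_X^2\qquad(X\ge0,\ t>0).$$

**Lemma 3.1.** *Let $X,Y,Z\ge0$ and $a,b,c>0$ satisfy $X/a+Y/b\le Z/c$. If $Xx+Yy+Zz=0$, then*

$$c\,|z|_Z^2\le a\,|x|_X^2+b\,|y|_Y^2 .$$

*Proof.* Take the scalar product of the equation with $2cz$:

$$2c|z|_Z^2=-2\langle x,cz\rangle_X-2\langle y,cz\rangle_Y\le a|x|_X^2+b|y|_Y^2+c^2|z|^2_{X/a+Y/b}.$$

The last term is at most $c|z|_Z^2$. ∎

**Lemma 3.2.** *In (2.1), let $\mathcal W=\sum w_jY_j$ and $\mathcal Q_k=\sum c_jY_j$ with $Y_j\ge0$. Let $\mathcal D=\sum d_jY_j>0$, where $0\le d_j\le w_j$ and $c_j^2\le d_jw_j$. Then $\|\mathcal M_k\|_{\mathcal D}\le\rho(\mathcal T_k)$.*

*Proof.* For $y=\mathcal W^{-1}\mathcal Q_kx$ we have

$$2|y|_{\mathcal W}^2=\sum2c_j\langle x,y\rangle_{Y_j}\le|x|_{\mathcal D}^2+|y|_{\mathcal W}^2.$$

Therefore $|\mathcal M_kx|_{\mathcal D}\le|\mathcal T_ky|_{\mathcal W}\le\rho(\mathcal T_k)|y|_{\mathcal W}\le\rho(\mathcal T_k)|x|_{\mathcal D}$. ∎

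We shall meet the conditions on the coefficients in one of two ways:

$$d_j=w_j\ge|c_j|,\qquad\text{or}\qquad d_j>0,\quad w_j=\max(d_j,c_j^2/d_j). \tag{3.1}$$

The matrices $Y_j$ come from the spectral inequalities. Suppose that

$$\alpha_1\hat A\le A\le\alpha_2\hat A,\qquad 0<\alpha_1\le1\le\alpha_2,\quad\alpha_1<\alpha_2. \tag{3.2}$$

Then $A_1=(\alpha_2\hat A-A)/(\alpha_2-\alpha_1)$ and $A_2=(A-\alpha_1\hat A)/(\alpha_2-\alpha_1)$ satisfy

$$A_i\ge0,\qquad\hat A=A_1+A_2,\qquad A=\alpha_1A_1+\alpha_2A_2.$$

In the same way, the assumption

$$\beta_1\hat C\le\tilde C\le\beta_2\hat C,\qquad 0<\beta_1\le1\le\beta_2,\quad\beta_1<\beta_2, \tag{3.3}$$

gives $C_i\ge0$ with $\hat C=C_1+C_2$ and $\tilde C=\beta_1C_1+\beta_2C_2$. The $Y_j$ will be the matrices $\operatorname{diag}(A_i,0)$, together with $\operatorname{diag}(0,\hat C)$ in Section 4 and $\operatorname{diag}(0,C_i)$ in Section 5.

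*Remark 3.3.* The strictness conditions of [12, Section 4.2] require $\hat A<A$ if $\alpha_1=1$, and $A<\hat A$ if $\alpha_2=1$. They imply $\alpha_1<\alpha_2$ and $\sum|\alpha_i-1|A_i>0$. Indeed, this sum equals $A-\hat A$ if $\alpha_1=1$, equals $\hat A-A$ if $\alpha_2=1$, and has two positive weights otherwise. The same applies to the conditions on $\beta_i$ in [12, Section 5.3]. Only these consequences are assumed below.

## 4. Convergence of inexact Uzawa algorithms

Throughout this section we assume

$$\gamma_1\hat C\le C\le\gamma_2\hat C,\qquad0<\gamma_1\le\gamma_2. \tag{4.1}$$

For weights $h_1,h_2\ge0$ and $i,j\in\{1,2\}$, the polynomial

$$P_{ij}(t)=(t-1)(t+h_i)+\gamma_j\alpha_it$$

has the roots

$$t_{ij}^\pm=\frac{1-h_i-\gamma_j\alpha_i}2\pm\sqrt{\frac{(1-h_i-\gamma_j\alpha_i)^2}4+h_i}.$$

Put

$$\rho_-=\min(t_{12}^-,t_{22}^-),\qquad\rho_+=\max(t_{11}^+,t_{21}^+). \tag{4.2}$$

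**Proposition 4.1.** *Assume (3.2) and (4.1), and let $H=h_1A_1+h_2A_2>0$. Then $\sigma(\mathcal T_1)\subset[\rho_-,\rho_+]$ and $\rho_+<1$. Moreover, $\rho_->-1$ if*

$$2h_i+\gamma_2\alpha_i<2\qquad(i=1,2). \tag{4.3}$$

*Proof.* We have $P_{ij}(1)>0$ and $P_{ij}(0)=-h_i\le0$, the latter strictly for some $i$. Hence $\rho_-<0<\rho_+<1$. Condition (4.3) says that $P_{i2}(-1)>0$, and so gives $\rho_->-1$.

Let $r=-\rho_-$. Divide $P_{i2}(-r)\ge0$ by $r(1+r)$, and $P_{i1}(\rho_+)\ge0$ by $\rho_+(1-\rho_+)$:

$$\frac{h_i}r+\frac{\gamma_2\alpha_i}{1+r}\le1,\qquad\frac{h_i}{\rho_+}+1\le\frac{\gamma_1\alpha_i}{1-\rho_+}.$$

Multiply by $A_i$ and sum over $i$:

$$\frac Hr+\frac{\gamma_2}{1+r}A\le\hat A,\qquad\frac H{\rho_+}+\hat A\le\frac{\gamma_1}{1-\rho_+}A. \tag{4.4}$$

For $x=(u,p)$ let $w=A^{-1}B^Tp$. Then $|w|_A=|p|_C$, and the first equation of (2.2) becomes

$$Hu+Aw+\hat Au'=0.$$

Apply Lemma 3.1 to this equation, once with each inequality of (4.4), and use (4.1):

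$$|u'|_{\hat A}^2\le r|u|_H^2+\frac{1+r}{\gamma_2}|w|_A^2\le r|u|_H^2+(1+r)|p|_{\hat C}^2,$$

$$(1-\rho_+)|p|_{\hat C}^2\le\frac{1-\rho_+}{\gamma_1}|w|_A^2\le\rho_+|u|_H^2+|u'|_{\hat A}^2.$$

By (2.3), these two lines say that $\rho_-|x|_{\mathcal W}^2\le\langle\mathcal T_1x,x\rangle_{\mathcal W}\le\rho_+|x|_{\mathcal W}^2$. ∎

For the weights $h_i=|\alpha_i-1|$, the two conditions (4.3) are $\gamma_2<2$ and

$$\alpha_2(2+\gamma_2)<4. \tag{4.5}$$

The second implies the first, since $\alpha_2\ge1$.

### 4.1. Special case: $\hat A<A$

**Theorem 4.2** ([12, Theorem 4.1]). *Assume $\hat A<A\le\alpha_2\hat A$ and (4.1). Let $\mathcal D=\operatorname{diag}(A-\hat A,\hat C)$ and*

$$\rho_1=\frac{2-(1+\gamma_2)\alpha_2}2-\sqrt{\frac{[2-(1+\gamma_2)\alpha_2]^2}4+\alpha_2-1},$$

$$\rho_2=\frac{2-(1+\gamma_1)\alpha_2}2+\sqrt{\frac{[2-(1+\gamma_1)\alpha_2]^2}4+\alpha_2-1}.$$

1. *$\mathcal M_1$ is $\mathcal D$-symmetric, and $\sigma(\mathcal M_1)\subset[\rho_1,\rho_2]\subset(-\infty,1)$.*
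2. *Under (4.5), $\rho(\mathcal M_1)=\|\mathcal M_1\|_{\mathcal D}<1$.*
3. *$\hat{\mathcal K}_1^{-1}\mathcal K$ is $\mathcal D$-symmetric and positive definite, with spectrum in $[1-\rho_2,1-\rho_1]$.*

*Proof.* Take $\alpha_1=1$ and $h_i=|\alpha_i-1|$. Then $\mathcal W=\mathcal Q_1=\mathcal D$ and $\mathcal M_1=\mathcal T_1$. The roots of $P_{1j}$ are $0$ and $1-\gamma_j$. There $P_{2j}$ takes the negative values $1-\alpha_2$ and $\gamma_j^2(1-\alpha_2)$, so they lie between the roots of $P_{2j}$. Hence $\rho_-=t_{22}^-=\rho_1$ and $\rho_+=t_{21}^+=\rho_2$. Now use Proposition 4.1 and $\hat{\mathcal K}_1^{-1}\mathcal K=I-\mathcal M_1$. ∎

### 4.2. The general case

**Theorem 4.3** ([12, Theorem 4.3]). *Assume (3.2) and (4.1). Let $h_i=|\alpha_i-1|$, suppose that*

$$H=h_1A_1+h_2A_2=\frac{(\alpha_1+\alpha_2-2\alpha_1\alpha_2)\hat A+(\alpha_1+\alpha_2-2)A}{\alpha_2-\alpha_1}$$

*is positive definite (see Remark 3.3), and put $\mathcal D=\operatorname{diag}(H,\hat C)$.*

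1. *$\sigma(\mathcal T_1)\subset[\rho_-,\rho_+]$.*
2. *$\|\mathcal M_1\|_{\mathcal D}\le\max(-\rho_-,\rho_+)$.*
3. *Under (4.5), $\|\mathcal M_1\|_{\mathcal D}<1$.*

*Proof.* Apply Proposition 4.1, and Lemma 3.2 with the first choice in (3.1). ∎

The numbers $\rho_1,\rho_2,\rho_3,\rho_4$ of [12] are $t_{22}^-,t_{21}^+,t_{12}^-,t_{11}^+$. The same holds in the next theorem for $\tilde\rho_1,\dots,\tilde\rho_4$. In both theorems, [12] has $\min(-h_1,-h_2,\rho_-)$ in place of $\rho_-$, so its statements follow from ours.

### 4.3. A norm independent of $\hat A$

**Theorem 4.4** ([12, Theorem 4.5]). *Assume (3.2) and (4.1). For $\alpha_0>0$ put*

$$\mathcal D=\operatorname{diag}(\alpha_0A,\hat C),\qquad h_i=\max\Big(\alpha_0\alpha_i,\frac{(\alpha_i-1)^2}{\alpha_0\alpha_i}\Big),\qquad H=h_1A_1+h_2A_2.$$

1. *$\sigma(\mathcal T_1)\subset[\rho_-,\rho_+]$.*
2. *$\|\mathcal M_1\|_{\mathcal D}\le\max(-\rho_-,\rho_+)$.*
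3. *If (4.5) holds and $4(1-\alpha_1)^2\alpha_2<\alpha_1(2-\alpha_1\gamma_2)(2-\alpha_2\gamma_2)$, then $\|\mathcal M_1\|_{\mathcal D}<1$ for all $\alpha_0$ in the nonempty range*

$$\max_{i=1,2}\frac{2(\alpha_i-1)^2}{\alpha_i(2-\alpha_i\gamma_2)}<\alpha_0<\frac{2-\alpha_2\gamma_2}{2\alpha_2}.$$

*Proof.* We have $H\ge\alpha_0A>0$. Proposition 4.1 and Lemma 3.2, with the second choice in (3.1), give 1 and 2. Under (4.5) we have $\alpha_i\gamma_2<2$, and (4.3) is equivalent to

$$L_i:=\frac{2(\alpha_i-1)^2}{\alpha_i(2-\alpha_i\gamma_2)}<\alpha_0<\frac1{\alpha_i}-\frac{\gamma_2}2=:U_i\qquad(i=1,2).$$

Here $U_2\le U_1$, and the two hypotheses of 3 say that $L_2<U_2$ and $L_1<U_2$. ∎

## 5. Convergence for symmetric preconditioners

For $q>0$ and weights $s_1,s_2\ge0$, the larger root of

$$R_i(t)=(t-s_i)(t+q)-q\beta_it$$

is

$$r_i=\frac{s_i+q(\beta_i-1)}2+\sqrt{\frac{[s_i+q(\beta_i-1)]^2}4+qs_i}. \tag{5.1}$$

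**Proposition 5.1.** *Assume (3.3). Let $0<H\le q\hat A$, $S=s_1C_1+s_2C_2>0$ and $r=\max(r_1,r_2)$. Then $\sigma(\mathcal T_2)\subset[-q,r]$. Moreover, $r<1$ if*

$$(1+q)s_i<1+q(1-\beta_i)\qquad(i=1,2). \tag{5.2}$$

*Proof.* We have $R_i(0)=-qs_i\le0$, strictly for some $i$, so $r>0$. Condition (5.2) says that $R_i(1)>0$, and so gives $r<1$. Divide $R_i(r)\ge0$ by $r(r+q)$, multiply by $C_i$ and sum:

$$\frac Sr+\frac q{r+q}\,\tilde C\le\hat C. \tag{5.3}$$

Lemma 3.1 with $Y=0$, applied to the first equation of (2.4), gives $|v|_{\hat A}^2\le q|u|_H^2$.

Let $w=\tilde C^{-1}Bv$. Since $|w|_{\tilde C}^2=\langle v,B^Tw\rangle\le|v|_{\hat A}|w|_{\tilde C}$, we have $|w|_{\tilde C}\le|v|_{\hat A}$. The second equation of (2.4) is $Sp+\tilde Cw-\hat Cp'=0$, so Lemma 3.1 and (5.3) give

$$|p'|_{\hat C}^2\le r|p|_S^2+\Big(1+\frac rq\Big)|v|_{\hat A}^2\le r|x|_{\mathcal W}^2+|v|_{\hat A}^2.$$

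By (2.5), the two estimates yield $-q|x|_{\mathcal W}^2\le\langle\mathcal T_2x,x\rangle_{\mathcal W}\le r|x|_{\mathcal W}^2$. ∎

For the weights $s_i=|\beta_i-1|$, condition (5.2) holds for $i=1$ because $\beta_1>0$. For $i=2$ it reads

$$\beta_2<1+\frac1{1+2q}. \tag{5.4}$$

### 5.1. Special case: $\hat A<A$ and $\hat C>\tilde C$

**Theorem 5.2** ([12, Theorem 5.1]). *Assume $\hat A<A\le\alpha_2\hat A$ and $\beta_1\hat C\le\tilde C<\hat C$ with $\beta_1>0$. Let $\mathcal D=\operatorname{diag}(A-\hat A,\hat C-\tilde C)$ and*

$$r_1=\frac{(2-\alpha_2)(1-\beta_1)}2+\sqrt{\frac{(2-\alpha_2)^2(1-\beta_1)^2}4+(\alpha_2-1)(1-\beta_1)}.$$

1. *$\mathcal M_2$ is $\mathcal D$-symmetric, and $\sigma(\mathcal M_2)\subset[1-\alpha_2,r_1]\subset(-\infty,1)$.*
2. *If $\alpha_2<2$, then $\rho(\mathcal M_2)=\|\mathcal M_2\|_{\mathcal D}<1$.*
3. *$\hat{\mathcal K}_2^{-1}\mathcal K$ is $\mathcal D$-symmetric and positive definite, with spectrum in $[1-r_1,\alpha_2]$.*

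*Proof.* In Proposition 5.1 take $H=A-\hat A$, $q=\alpha_2-1$, $\beta_2=1$ and $s_i=|\beta_i-1|$. Then $\mathcal W=\mathcal Q_2=\mathcal D$ and $\mathcal M_2=\mathcal T_2$. Also $r_2=0$, and (5.4) holds. ∎

### 5.2. Special case: $\hat A>A$ and $\hat C<\tilde C$

**Theorem 5.3** ([12, Theorem 5.2]). *Assume $\alpha_1\hat A\le A<\hat A$ with $\alpha_1>0$, and $\hat C<\tilde C\le\beta_2\hat C$. Let $\mathcal D=\operatorname{diag}(\hat A-A,\tilde C-\hat C)$ and*

$$r_2=\frac{(2-\alpha_1)(\beta_2-1)}2+\sqrt{\frac{(2-\alpha_1)^2(\beta_2-1)^2}4+(1-\alpha_1)(\beta_2-1)}.$$

1. *$\mathcal M_2$ is $\mathcal D$-symmetric, and $\sigma(\mathcal M_2)\subset[-r_2,1-\alpha_1]\subset(-\infty,1)$.*
2. *If $\beta_2<1+1/(3-2\alpha_1)$, then $\rho(\mathcal M_2)=\|\mathcal M_2\|_{\mathcal D}<1$.*
3. *$\hat{\mathcal K}_2^{-1}\mathcal K$ is $\mathcal D$-symmetric and positive definite, with spectrum in $[\alpha_1,1+r_2]$.*

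*Proof.* In Proposition 5.1 take $H=\hat A-A$, $q=1-\alpha_1$, $\beta_1=1$ and $s_i=|\beta_i-1|$. Then $\mathcal W=-\mathcal Q_2=\mathcal D$ and $\mathcal M_2=-\mathcal T_2$. Also $r_1=0$, and the hypothesis of 2 is (5.4). ∎

The positivity of $\beta_1$ and $\alpha_1$ in these two theorems is tacit in [12]. Without it, the stated intervals would not lie in $(-\infty,1)$.

### 5.3. The general case

In the remaining two theorems we assume (3.2) and (3.3), and set

$$q=\max(1-\alpha_1,\alpha_2-1),\qquad H=q\hat A=qA_1+qA_2.$$

Note that $q<1$ if $\alpha_2<2$. The numbers $r_i$ are given by (5.1).

**Theorem 5.4** ([12, Theorem 5.3]). *Let $s_i=|\beta_i-1|$, suppose that*

$$S=s_1C_1+s_2C_2=\frac{(\beta_1+\beta_2-2\beta_1\beta_2)\hat C+(\beta_1+\beta_2-2)\tilde C}{\beta_2-\beta_1}$$

*is positive definite (see Remark 3.3), and put $\mathcal D=\operatorname{diag}(q\hat A,S)$.*

1. *$\sigma(\mathcal T_2)\subset[-q,\max(r_1,r_2)]$.*
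2. *$\|\mathcal M_2\|_{\mathcal D}\le\max(q,r_1,r_2)$.*
3. *If $\alpha_2<2$ and (5.4) holds, then $\|\mathcal M_2\|_{\mathcal D}<1$.*

*Proof.* Apply Proposition 5.1, and Lemma 3.2 with the first choice in (3.1). ∎

### 5.4. A norm independent of $\hat C$

**Theorem 5.5** ([12, Theorem 5.5]). *For $\beta_0>0$ put*

$$\mathcal D=\operatorname{diag}(q\hat A,\beta_0\tilde C),\qquad s_i=\max\Big(\beta_0\beta_i,\frac{(\beta_i-1)^2}{\beta_0\beta_i}\Big),\qquad S=s_1C_1+s_2C_2.$$

1. *$\sigma(\mathcal T_2)\subset[-q,\max(r_1,r_2)]$.*
2. *$\|\mathcal M_2\|_{\mathcal D}\le\max(q,r_1,r_2)$.*
3. *Suppose that $\alpha_2<2$, that (5.4) holds, and that*

$$(1-\beta_1)^2\beta_2(1+q)^2<\beta_1[1+q(1-\beta_1)][1-q(\beta_2-1)]. \tag{5.5}$$

*Then $\|\mathcal M_2\|_{\mathcal D}<1$ for all $\beta_0$ in the nonempty range*

$$\max_{i=1,2}\frac{(\beta_i-1)^2(1+q)}{\beta_i[1+q(1-\beta_i)]}<\beta_0<\frac{1-q(\beta_2-1)}{\beta_2(1+q)}.$$

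*Proof.* We have $S\ge\beta_0\tilde C>0$. Proposition 5.1 and Lemma 3.2, with the second choice in (3.1), give 1 and 2. Under (5.4) we have $1+q(1-\beta_i)>0$, and (5.2) is equivalent to

$$L_i:=\frac{(\beta_i-1)^2(1+q)}{\beta_i[1+q(1-\beta_i)]}<\beta_0<\frac1{\beta_i}-\frac q{1+q}=:U_i\qquad(i=1,2).$$

Here $U_2\le U_1$, and (5.4) and (5.5) say that $L_2<U_2$ and $L_1<U_2$. ∎

## 6. Scalar examples

Let $n=m=1$, $\hat A=\hat C=1$ and $B=b$. Then

$$\mathcal T_1=\begin{pmatrix}-H&-b\\-bH&1-b^2\end{pmatrix},\qquad\mathcal T_2=\begin{pmatrix}(b^2-1)H&-bS\\-bH&S\end{pmatrix}.$$

For $A=\alpha_i$, $b^2=\gamma_j\alpha_i$ and $H=h_i>0$, the characteristic polynomial of $\mathcal T_1$ is $P_{ij}$. For $b^2=\beta_i$, $H=q$ and $S=s_i>0$, that of $\mathcal T_2$ is $R_i$. Finally, if $n>m$ and $H=q\hat A$, then $\mathcal T_2(u,0)=-q(u,0)$ for every $u\in\ker B$. For positive weights, therefore, none of the four endpoints in Propositions 4.1 and 5.1 can be improved.

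**Concluding remarks.** These examples explain the constants of [12]: the quadratic equations are the characteristic equations of scalar problems at the ends of the spectral intervals. Lemma 3.1 carries the scalar bounds over to arbitrary dimension without loss, because its hypothesis is linear in the matrices.
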